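\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Estimating leverage scores from a CountSketch\\ that is too small to be an embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what a CountSketch with $\mathcal{O}(k)$ rows reveals about the statistical leverage scores of a matrix of rank $k$. A subspace embedding of this type needs $\Omega(k^2)$ rows, and a smaller sketch can lose rank or be arbitrarily ill conditioned. We show that the usual leverage score estimates, capped at one, are nevertheless accurate for every matrix. With $r\geq\max\{2k,100\}$ rows they recover the leverage score distribution within expected total variation distance $\mathcal{O}(k/r+1/\sqrt r)$. This rate is optimal among all oblivious sketches with one nonzero per column and all rules that estimate the score of a row from that row and the sketch. Sampling with the estimates gives a subspace embedding, and hence a least squares preconditioner, of the same asymptotic size as sampling with the exact scores. We extend the error bound to CountGauss transforms and to ridge leverage scores.
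\end{abstract}

\section{Introduction}

In this work we determine how many rows a CountSketch needs in order to reveal the leverage scores of a tall-and-thin matrix $A\in\R^{n\times d}$. If $A$ has rank $k$ and rows $a_1^\top,\dots,a_n^\top$, these are the numbers
\[
\theta_i=a_i^\top(A^\top A)^\dagger a_i=\|a_i^\top A^\dagger\|^2,\qquad i\in[n].
\]
They lie in $[0,1]$ and sum to $k$. The standard randomized estimator \cite{DMMW} replaces $A^\dagger$ with $(SA)^\dagger$, where $S\in\R^{r\times n}$ is an oblivious subspace embedding (OSE), that is, a random matrix which approximately preserves all norms in any fixed $k$-dimensional subspace. The cheapest choice is a CountSketch, which costs one addition per nonzero of $A$. It is an OSE when $r$ is of order $k^2$ \cite{CW,MM,OSNAP}, and not for smaller $r$ \cite{NN}.

Sobczyk and Gallopoulos \cite{SG} met this obstacle on a sparse matrix with $80$ million rows and $d=1{,}024$ columns. The sketch prescribed by the theory, with $r\approx5d^2$, has more entries than their matrix has nonzeros, and the estimator was much slower than the exact computation. They then set $r=10d$, compressed further with a Gaussian matrix, and found that the estimator was both fast and close to the true leverage score distribution \cite[\S\S7.4--7.5]{SG}. We ask whether this depends on the data.

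\begin{quote}
\emph{Does a CountSketch with $\mathcal{O}(k)$ rows determine the leverage score distribution of every matrix of rank $k$?}
\end{quote}

There is reason to doubt it. Let $A$ consist of $I_d$ stacked on $\zeta I_d$, with $\zeta$ tiny. If $S$ adds two of the first $d$ rows together, say rows $i$ and $j$, then one of the vectors $x=e_i\pm e_j$ has $\|SAx\|\leq2\zeta$. Thus $a_i$ either lies outside the row space of $SA$ or receives an estimate of at least $1/(4\zeta^2)$. For $r=10d$ there are about $d/20$ such collisions. In a general matrix, the resulting near-null directions of $SA$ might inflate the estimates of any number of other rows.

We show that their total effect is small, provided that no estimate is allowed to exceed one. Our estimator is
\begin{equation}\label{eq:est}
\tilde\theta_i=
\begin{cases}
\min\{1,\|a_i^\top(SA)^\dagger\|^2\}&\text{if }a_i\in{\rm range}((SA)^\top),\\
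1&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{Notation}
Vectors are columns, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. Unmarked norms are $2$-norms. A Gaussian matrix has independent $\mathcal N(0,1)$ elements. A CountSketch $S\in\R^{r\times n}$ has columns $s_ie_{h(i)}$, where the signs $s_i$ and the indices $h(i)\in[r]$ are uniform and mutually independent. We call $h^{-1}(t)$ the $t$-th \emph{bucket}. Except in Section \ref{sec:lower}, $S$ is a CountSketch and $A$ has no zero rows; such rows have $\theta_i=\tilde\theta_i=0$ and can be deleted. The letter $C$ denotes absolute constants, and arithmetic is exact.

\subsection{Contributions}
Table \ref{tab:main} compares our results with those that were available before. None of our bounds assumes anything about the coherence or the singular values of $A$.

\subsubsection*{Leverage scores}
Our main result (Theorem \ref{thm:main}) is that, for $r\geq\max\{2k,100\}$,
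\begin{equation}\label{eq:main}
\E\sum_{i=1}^n|\tilde\theta_i-\theta_i|\leq Ck\left(\frac kr+\frac1{\sqrt r}\right).
\end{equation}
After division by $k$, this bounds the expected total variation distance between the normalized vectors $\tilde\theta$ and $\theta$. There is no dependence on $n$ and no logarithmic factor. We also bound $\E\sum_i\tilde\theta_i$ with explicit constants. For $k=1{,}024$ and $r=10k$ it is less than $6k$. Corollary \ref{cor:cg} covers the CountGauss transform used in \cite{SG}. Theorem \ref{thm:ridge} covers ridge leverage scores, with the effective dimension in place of the rank.

\subsubsection*{Row sampling and preconditioning}
Leverage scores are mostly used as sampling weights. For this purpose the undersized sketch loses only a constant factor. With $r=\max\{2k,100\}$, a sample of $\mathcal{O}(k\log k/\epsilon^2)$ rows drawn according to $\tilde\theta$ is a $(1\pm\epsilon)$ spectral approximation of $A$ (Theorem \ref{thm:sample}). A better embedding theorem could not give this result, since for CountSketch none exists.

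\subsubsection*{Lower bounds}
Both terms in (\ref{eq:main}) are necessary, for any oblivious sketch with one nonzero per column and any rule that estimates $\theta_i$ from $a_i$, $S$ and $SA$ (Theorem \ref{thm:lower}). For error $\epsilon k$, with $\epsilon$ small, the optimal number of rows is therefore $\Theta(k/\epsilon+1/\epsilon^2)$. The same theorem shows that approximating all the scores simultaneously, within any finite factor, requires $\Omega(k^2)$ rows.

\begin{table}[htb]
\centering\small
\caption{Oblivious sketches for estimating the leverage scores of a matrix of rank $k$. The upper part concerns the accuracy of the estimates. The lower part gives the size of a $(1\pm\epsilon)$ spectral approximation obtained by sampling with them.}
\label{tab:main}
\begin{tabular}{llll}\hline
Sketch&Rows&Nonzeros per column&Guarantee\\\hline
CountSketch OSE \cite{MM,OSNAP}&$\mathcal{O}(k^2/\epsilon^2)$&$1$&$|\tilde\theta_i-\theta_i|\leq\epsilon\theta_i$ for all $i$\\
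SparseStack OSE \cite{Heidary}&$\mathcal{O}(k/\epsilon^2)$&$\mathcal{O}(\log k/\epsilon)$&$|\tilde\theta_i-\theta_i|\leq\epsilon\theta_i$ for all $i$\\
Thm.~\ref{thm:main}, \ref{thm:lower}&$\Theta(k/\epsilon+1/\epsilon^2)$&$1$&$\E\|\tilde\theta-\theta\|_1\leq\epsilon k$\\\hline
Uniform sample \cite{CLMMPS}&$r$&at most $1$&$\mathcal{O}((n/r)k\log k/\epsilon^2)$ rows\\
CountSketch OSE \cite{MM,OSNAP}&$\mathcal{O}(k^2)$&$1$&$\mathcal{O}(k\log k/\epsilon^2)$ rows\\
SparseStack OSE \cite{Heidary}&$\mathcal{O}(k)$&$\mathcal{O}(\log k)$&$\mathcal{O}(k\log k/\epsilon^2)$ rows\\
Thm.~\ref{thm:sample}&$\max\{2k,100\}$&$1$&$\mathcal{O}(k\log k/\epsilon^2)$ rows\\\hline
\end{tabular}
\end{table}

\section{Basic properties}
To avoid singular matrices we work with regularized scores. For $\lambda>0$ let
\[
\theta_i^\lambda=a_i^\top(A^\top A+\lambda I)^{-1}a_i,\qquad
\tilde\theta_i^\lambda=\min\{1,a_i^\top(A^\top S^\top SA+\lambda I)^{-1}a_i\},\qquad
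k_\lambda=\sum_i\theta_i^\lambda .
\]
As $\lambda\downarrow0$ these increase to $\theta_i$, $\tilde\theta_i$ and $k$, which we take as their values at $\lambda=0$. Since $S$ has finitely many possible values, this limit commutes with expectations.

A score can be underestimated only if $S$ stretches one particular vector.

\begin{lemma}\label{lem:under}
For every $\lambda\geq0$ and $i\in[n]$ there is a unit vector $y_i\in\R^n$, not depending on $S$, such that $\tilde\theta_i^\lambda\geq\theta_i^\lambda/\max\{1,\|Sy_i\|^2\}$.
\begin{proof}
Let $x=(A^\top A+\lambda I)^\dagger a_i$, so that $\theta_i^\lambda=a_i^\top x=\|Ax\|^2+\lambda\|x\|^2$, and put $y_i=Ax/\|Ax\|$. The claim is clear if $\tilde\theta_i^\lambda=1$. Otherwise the Cauchy--Schwarz inequality gives
\[
(\theta_i^\lambda)^2=(a_i^\top x)^2\leq\tilde\theta_i^\lambda\left(\|SAx\|^2+\lambda\|x\|^2\right)\leq\tilde\theta_i^\lambda\,\theta_i^\lambda\max\{1,\|Sy_i\|^2\}.\qedhere
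\]
\end{proof}
\end{lemma}

Overestimates depend on the small singular values of the sketch. They are the subject of Sections \ref{sec:bucket} and \ref{sec:alg}.

\section{Tools from probability}
We use three published results.
\begin{itemize}
\item[--] \emph{Hoffmann-J{\o}rgensen's inequality} \cite[Prop.~6.7]{LT}. If $X$ is a sum of independent symmetric random vectors of norm at most one, then $\Prob[\|X\|>2\tau+1]\leq4\Prob[\|X\|>\tau]^2$ for all $\tau>0$.
\item[--] \emph{The matrix Bernstein inequality} \cite[Thm.~1.4]{Tropp}. If $E_i$ are independent symmetric $k\times k$ matrices with mean zero, $\|E_i\|\leq\rho$ and $\|\sum_i\E E_i^2\|\leq\sigma^2$, then $\Prob[\|\sum_iE_i\|\geq\tau]\leq2k\exp\left(-\frac{\tau^2/2}{\sigma^2+\rho\tau/3}\right)$.
\item[--] \emph{The inverse Wishart law} \cite[Thm.~3.2.12]{Muirhead}. If $G\in\R^{m\times k}$ is Gaussian, $m\geq k$, and $w$ is fixed, then $w^\top(G^\top G)^{-1}w$ is distributed as $\|w\|^2/\chi^2_{m-k+1}$.
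\end{itemize}
We also record the action of a CountSketch on a fixed vector.

\begin{lemma}\label{lem:vector}
Let $y$ be a unit vector and $Z=\|Sy\|^2$. Then $\E Z=1$, $\Var Z\leq2/r$, $\E(Z-1)_+\leq1/\sqrt{2r}$, and $\Prob[Z>36u^2]\leq r^{-u}$ for all $u\geq1$.
\begin{proof}
The terms of $Z-1=2\sum_{i<j}s_is_jy_iy_j\mathbf 1_{h(i)=h(j)}$ are centered and uncorrelated, which gives the mean and the variance. The third claim follows from $\E(Z-1)_+=\frac12\E|Z-1|$. By Chebyshev's inequality, $4\Prob[\|Sy\|>2]\leq1/r$. Applying Hoffmann-J{\o}rgensen's inequality $j$ times to $Sy=\sum_is_iy_ie_{h(i)}$ gives $4\Prob[\|Sy\|>3\cdot2^j-1]\leq r^{-2^j}$. Choose $j$ with $u\leq2^j<2u$.
\end{proof}
\end{lemma}

\section{The leverage of a bucket}\label{sec:bucket}
However ill conditioned $SA$ may be, the leverage scores of its own $r$ rows sum to at most $k$. We will charge the $n$ estimates to this sum. The first lemma shows that adding a row to a typical bucket raises the leverage of that bucket by roughly the estimate of the row. The second shows that the leverage of a bucket pays for the increments of all its rows together, even when they cancel one another.

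\subsection{Inserting one row}
Fix $\lambda>0$, vectors $b_1,\dots,b_r\in\R^d$ and a nonzero $a\in\R^d$. Put $M=\lambda I+\sum_tb_tb_t^\top$ and
\[
q=a^\top M^{-1}a,\qquad p=\frac q{1+q},\qquad\ell_t=b_t^\top M^{-1}b_t,\qquad c_t=a^\top M^{-1}b_t,\qquad\gamma_t=\frac{c_t}{\sqrt q}.
\]
The Cauchy--Schwarz inequality and $\sum_tb_tb_t^\top\prec M$ give
\begin{equation}\label{eq:gamma}
\gamma_t^2\leq\ell_t<1,\qquad\sum_t\gamma_t^2\leq1.
\end{equation}
For real $x$, let $M_t(x)$ and $\ell_t(x)$ be the values of $M$ and $\ell_t$ after $b_t$ is replaced with $b_t+xa$. The increment of the leverage, averaged over the sign, is
\[
\Delta_t(x)=\tfrac12\left(\ell_t(x)+\ell_t(-x)\right)-\ell_t .
\]

\begin{lemma}\label{lem:insert}
Let $D_t(x)=(1+xc_t)^2+x^2q(1-\ell_t)$. Then
\begin{gather}
a^\top M_t(x)^{-1}a=\frac q{D_t(x)},\qquad1-\ell_t(x)=\frac{1-\ell_t}{D_t(x)},\label{eq:update}\\
\Delta_t(x)\geq\frac{x^2q}{1+x^2q}\left((1-\ell_t)^2-6\gamma_t^2\right),\label{eq:gain}\\
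\left|\min\{1,a^\top M_t(\pm1)^{-1}a\}-p\right|\leq p\left(\ell_t+6|\gamma_t|\right).\label{eq:close}
\end{gather}
\begin{proof}
We omit the index $t$ from $b,c,\ell,\gamma$ and $D$. For real $\nu$, the matrix determinant lemma gives
\[
\frac{\det(M_t(x)+\nu aa^\top)}{\det M}
=\det\left(I_2+\begin{pmatrix}x^2+\nu&x\\x&0\end{pmatrix}\begin{pmatrix}q&c\\c&\ell\end{pmatrix}\right)=D(x)+\nu q.
\]
The logarithmic derivative at $\nu=0$ is the first identity in (\ref{eq:update}). The second follows from $1-\ell_t(x)=\det(M-bb^\top)/\det M_t(x)$.

By rescaling $a$, it suffices to prove (\ref{eq:gain}) for $x=1$. Put $w=1-\ell$, $y=qw$ and $D_\pm=(1\pm c)^2+y$. Since $D_+D_-=(1+c^2+y)^2-4c^2$,
\[
\Delta_t(1)=w-\frac w2\left(\frac1{D_+}+\frac1{D_-}\right)=\frac{wy}{1+y}-\frac{wc^2(3-c^2-y)}{(1+y)D_+D_-}.
\]
The first fraction on the right is at least $w^2p$. We have $D_\pm\geq y$, and also $D_\pm\geq w$ because $\ell_t(\pm1)\geq0$. Hence $D_\pm\geq w(1+q)/2$. The larger of $D_+,D_-$ is at least one, so the second fraction is at most $6c^2/(1+q)=6p\gamma^2$.

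For (\ref{eq:close}), let $x=\pm1$ and write $D(x)/(1+q)=1-\delta$, where
\[
\delta=p(\ell-\gamma^2)-\xi,\qquad\xi=\frac{2xc}{1+q},\qquad|\xi|=2\sqrt{p(1-p)}\,|\gamma|\leq|\gamma|.
\]
The minimum in (\ref{eq:close}) equals $\tilde p=\min\{1,p/(1-\delta)\}$. If $\delta\leq0$, then $0\leq p-\tilde p\leq p|\delta|\leq p|\xi|\leq p|\gamma|$. If $\delta>0$, then
\[
0\leq\tilde p-p\leq\tilde p\delta\leq p\ell+\tilde p|\xi|.
\]
In particular $\tilde p\leq2p+|\xi|$, and so $\tilde p|\xi|\leq2p|\gamma|+4p\gamma^2\leq6p|\gamma|$.
\end{proof}
\end{lemma}

\subsection{Summing over the rows of a bucket}
Let $L(v)=\|v\|^2/(1+\|v\|^2)$. By the Sherman--Morrison formula, $b^\top(N+bb^\top)^{-1}b=L(N^{-1/2}b)$ for positive definite $N$. Thus $L$ expresses the leverage of one bucket when the others are held fixed.

\begin{lemma}\label{lem:bucket}
Let $v_j$, $j\in J$, be finitely many vectors and let $s_j$ be independent uniform signs. Put $X=\sum_js_jv_j$, $X_j=X-s_jv_j$ and $\Gamma_j(x)=\E[L(X_j+xs_jv_j)-L(X_j)]$. For every $j_0\in J$,
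\[
\E L(X)\geq\Gamma_{j_0}(1)+\frac14\sum_{j\neq j_0}\Gamma_j(2).
\]
\begin{proof}
Let $z=\sqrt{2\tau}\,g$, where $g$ is a Gaussian vector and $\tau$ is an independent exponential variable with mean one. Then $\E_z\cos(z^\top v)=\E e^{-\tau\|v\|^2}=1-L(v)$. Put $\phi_j=\cos(z^\top v_j)$ and $P_j=\prod_{l\neq j}\phi_l$. Averaging over the signs first, we obtain
\[
\E L(X)=\E_z\Big[1-\prod_j\phi_j\Big],\qquad\Gamma_j(1)=\E_z[(1-\phi_j)P_j],\qquad\tfrac14\Gamma_j(2)=\E_z\Big[\frac{1-\phi_j^2}2P_j\Big].
\]
We compare the integrands. We have $1-\prod_j\phi_j=(1-\phi_{j_0})P_{j_0}+1-P_{j_0}$, and
\[
1-P_{j_0}\geq1-\prod_{j\neq j_0}|\phi_j|\geq\sum_{j\neq j_0}(1-|\phi_j|)\prod_{l\neq j,j_0}|\phi_l|\geq\sum_{j\neq j_0}\frac{1-\phi_j^2}2P_j .
\]
For the middle step, take independent events with probabilities $1-|\phi_j|$ and compare the probability that at least one occurs with the probability that exactly one does. The last step uses $1-|\phi|\geq(1-\phi^2)/2\geq0$.
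\end{proof}
\end{lemma}

The doubled step makes the comparison valid when the cosines are close to $-1$. It costs up to a factor of four on rows with large estimates. One row in each bucket is exempt from this loss, and choosing that row well will give the sharp rate.

\section{Leverage scores algorithms}\label{sec:alg}

\subsection{Estimates from a CountSketch}
Fix $\lambda>0$. For each $i$ we apply Lemma \ref{lem:insert} with $a=a_i$ and with the rows
\[
b_t=\sum_{j\neq i:\,h(j)=t}s_ja_j
\]
of the sketch from which $a_i$ has been left out. We denote the resulting quantities by $M_i,q_i,p_i,\ell_{i,t},\gamma_{i,t}$ and $\Delta_{i,t}$, and set $k_i=\sum_t\ell_{i,t}$. None of them depends on $h(i)$ or $s_i$. Note that $k_i\leq\min\{k,r\}$.

\begin{lemma}\label{lem:master}
Suppose that $k_\lambda\leq\bar k\leq r$, that $\Prob[k_i>\bar k]\leq\eta$ for all $i$, and that $\mu=(1-\bar k/r)^2-24/r$ is positive. Then
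\begin{equation}\label{eq:mass}
\E\sum_i\tilde\theta_i^\lambda\leq\frac{4(k_\lambda+n\eta)}\mu\left(1+\frac{\bar k}r+\frac6{\sqrt r}\right)+n\eta.
\end{equation}
If $r\geq\max\{2\bar k,100\}$, then also
\begin{equation}\label{eq:l1}
\E\|\tilde\theta^\lambda-\theta^\lambda\|_1\leq Ck_\lambda\left(\frac{\bar k}r+\frac1{\sqrt r}\right)+Cn\eta.
\end{equation}
\begin{proof}
We drop the superscript $\lambda$ and order the rows so that $\theta_1\geq\dots\geq\theta_n$, which does not change the law of $S$. Let $T_i=\{h(j):j<i\}$ and $\psi(p)=p/(1+3p)$. Define $f_{i,t}=\psi(p_i)$ if $t\in T_i$ and $f_{i,t}=p_i$ otherwise. Observe that $\psi(p_i)=q_i/(1+4q_i)$ and $p_i/4\leq f_{i,t}\leq p_i$.

\emph{Step 1: charging the rows to the buckets.}
Let $B=A^\top S^\top SA$, let $\tilde b_t$ be the $t$-th row of $SA$, and let $\tilde\ell_t=\tilde b_t^\top(B+\lambda I)^{-1}\tilde b_t$. The sum $\sum_t\tilde\ell_t=d-\lambda\tr(B+\lambda I)^{-1}$ is concave in $B$, and $\E B=A^\top A$. Hence $\E\sum_t\tilde\ell_t\leq k_\lambda$.

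Fix $t$, and condition on $h$ and on the signs outside $J=h^{-1}(t)$. If $J$ is nonempty, apply Lemma \ref{lem:bucket} with $j_0=\min J$ and $v_j=N^{-1/2}a_j$, where $N=\lambda I+\sum_{t'\neq t}\tilde b_{t'}\tilde b_{t'}^\top$. Here $L(X)=\tilde\ell_t$. For $i\in J$, the number $\Gamma_i(x)$ is the conditional mean of $\Delta_{i,t}(x)$, and $i=j_0$ exactly when $t\notin T_i$. Using (\ref{eq:gain}) with $x=1$ and $x=2$, we get
\[
\E\tilde\ell_t\geq\sum_i\E\left[\mathbf 1_{h(i)=t}\,f_{i,t}\left((1-\ell_{i,t})^2-6\gamma_{i,t}^2\right)\right].
\]
The indicator is independent of the other factors. Summing over $t$ therefore gives
\begin{equation}\label{eq:budget}
k_\lambda\geq\sum_i\E R_i,\qquad R_i=\frac1r\sum_tf_{i,t}\left((1-\ell_{i,t})^2-6\gamma_{i,t}^2\right).
\end{equation}

\emph{Step 2: the sum of the estimates.}
By convexity and (\ref{eq:gamma}), $R_i\geq\frac14p_i\left((1-k_i/r)^2-24/r\right)$. Since $r>24$, this implies $R_i\geq\mu p_i/4-\mathbf 1_{k_i>\bar k}$. Thus
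\begin{equation}\label{eq:W}
W:=\sum_i\E p_i\leq4(k_\lambda+n\eta)/\mu .
\end{equation}
For $t=h(i)$ and the sign $s_i$, the minimum in (\ref{eq:close}) is $\tilde\theta_i$. We average (\ref{eq:close}) over $h(i)$ when $k_i\leq\bar k$, using $\sum_t|\gamma_{i,t}|\leq\sqrt r$, and use $|\tilde\theta_i-p_i|\leq1$ otherwise. This yields
\begin{equation}\label{eq:transfer}
\sum_i\E|\tilde\theta_i-p_i|\leq W\left(\frac{\bar k}r+\frac6{\sqrt r}\right)+n\eta,
\end{equation}
and (\ref{eq:mass}) follows.

\emph{Step 3: the error.}
Let $\alpha_i=\min\{1,(i-1)/r\}$ and $F_i(p)=(1-\alpha_i)p+\alpha_i\psi(p)$. On $[0,1]$ the derivative of $F_i$ lies between $1/16$ and $1$. Considering the two signs of $\tilde\theta_i-\theta_i$ separately, we find
\begin{equation}\label{eq:slope}
|\tilde\theta_i-\theta_i|\leq16\left(F_i(\tilde\theta_i)-F_i(\theta_i)\right)+17(\theta_i-\tilde\theta_i)_+ .
\end{equation}
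We estimate the three terms. Since $|T_i|\leq\alpha_ir$, we have $\frac1r\sum_tf_{i,t}\geq F_i(p_i)$, and hence $R_i\geq F_i(p_i)-p_i(2k_i+6)/r$. From (\ref{eq:budget}), (\ref{eq:transfer}) and $k_i\leq r$ it follows that
\[
\sum_i\E F_i(\tilde\theta_i)\leq k_\lambda+W\left(\frac{3\bar k+6}r+\frac6{\sqrt r}\right)+3n\eta .
\]
Next, $\psi(p)\geq p-3p^2$, so the ordering of the rows gives
\[
\sum_iF_i(\theta_i)\geq k_\lambda-\frac3r\sum_i(i-1)\theta_i^2\geq k_\lambda-\frac3r\sum_{j<i}\theta_j\theta_i\geq k_\lambda-\frac{3k_\lambda^2}{2r}.
\]
Finally, Lemmas \ref{lem:under} and \ref{lem:vector} give $\sum_i\E(\theta_i-\tilde\theta_i)_+\leq k_\lambda/\sqrt{2r}$. When we sum (\ref{eq:slope}) over $i$, the two leading terms $k_\lambda$ cancel. If $r\geq\max\{2\bar k,100\}$ then $\mu\geq1/100$, and (\ref{eq:W}) completes the proof of (\ref{eq:l1}).
\end{proof}
\end{lemma}

The main result follows by removing the regularization.

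\begin{theorem}\label{thm:main}
Let $A\in\R^{n\times d}$ have rank $k$, let $S$ be a CountSketch with $r>k$ rows, and let $\tilde\theta$ be given by (\ref{eq:est}).
\begin{enumerate}
\item[(a)] If $(1-k/r)^2>24/r$, then
\[
\E\sum_i\tilde\theta_i\leq4k\,\frac{1+k/r+6/\sqrt r}{(1-k/r)^2-24/r}.
\]
\item[(b)] If $r\geq\max\{2k,100\}$, then $\E\|\tilde\theta-\theta\|_1\leq Ck\left(k/r+1/\sqrt r\right)$. This remains true if the rows outside the row space of $SA$ receive arbitrary estimates in $[0,1]$.
\item[(c)] For every $u\geq1$, with probability at least $1-nr^{-u}$, all rows satisfy $\tilde\theta_i\geq\theta_i/(36u^2)$.
\end{enumerate}
\begin{proof}
For (a) and the first claim in (b), use Lemma \ref{lem:master} with $\bar k=k$ and $\eta=0$, and let $\lambda\downarrow0$. Part (c) follows from Lemmas \ref{lem:under} and \ref{lem:vector} and a union bound.

For the second claim in (b), identity (\ref{eq:update}) shows that
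\[
a_i^\top(A^\top S^\top SA+\lambda I)^{-1}a_i\leq1/(1-\ell_{i,h(i)}).
\]
If $a_i$ is outside the row space of $SA$, the left side diverges as $\lambda\downarrow0$, so $\ell_{i,h(i)}\to1$. At most $k$ indices $t$ have $\ell_{i,t}\to1$, and they do not depend on $h(i)$. This event therefore has probability at most $k/r$. Replacing the estimate $1$ with another value in $[0,1]$ increases the error by at most $\theta_i$, so the expected total increase is at most $k^2/r$.
\end{proof}
\end{theorem}

For any fixed ratio $r/k>1$ and large $k$, part (a) bounds the expected sum by $\mathcal{O}(k)$. If $n$ is polynomial in $k$, part (c) adds that, with high probability, a constant multiple of $\tilde\theta$ dominates $\theta$ in every coordinate.

\subsection{Estimates from a CountGauss transform}
Algorithm \ref{alg:cg} compresses $SA$ with a Gaussian matrix, as in \cite{KPW,SG}, and estimates the row norms with a second one, as in \cite{DMMW}. The scalar factor in step 4 removes the bias of the Gaussian inverse.

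\begin{algorithm}[htb]
\caption{LS-Capped$(A,r,m,r_2)$}\label{alg:cg}
\begin{algorithmic}[1]
\Require $A\in\R^{n\times d}$ of rank $k$, sizes $r\geq\max\{2k,100\}$, $m\geq k+4$ and $r_2\geq1$.
\Ensure Estimates $\hat\theta_i$ of the leverage scores of $A$.
\State Form $\tilde A=G(SA)$, with $S\in\R^{r\times n}$ a CountSketch and $G\in\R^{m\times r}$ Gaussian.
\State Compute the compact SVD $\tilde A=U\Sigma V^\top$, of rank $\tilde k$. \Comment{$\mathcal{O}(md^2)$}
\State Set $z=(I-VV^\top)g$, with $g\in\R^d$ Gaussian.
\State Set $X=\sqrt{(m-\tilde k-1)/r_2}\;V\Sigma^{-1}\Pi$, with $\Pi\in\R^{\tilde k\times r_2}$ Gaussian. \Comment{$\mathcal{O}(d^2r_2)$}
\State \Return $\hat\theta_i=1$ if $a_i^\top z\neq0$, else $\hat\theta_i=\min\{1,\|a_i^\top X\|^2\}$. \Comment{$\mathcal{O}({\tt nnz}(A)r_2)$}
\end{algorithmic}
\end{algorithm}

\begin{corollary}\label{cor:cg}
The output of Algorithm \ref{alg:cg} satisfies
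\[
\E\|\hat\theta-\theta\|_1\leq Ck\left(\frac kr+\frac1{\sqrt r}+\frac1{\sqrt{m-k-3}}+\frac1{\sqrt{r_2}}\right).
\]
For $d^{-1/2}\leq\epsilon\leq1$, expected error $\epsilon k$ is reached in $\mathcal{O}({\tt nnz}(A)/\epsilon^2+d^3/\epsilon)$ operations.
\begin{proof}
Condition on $S$. Almost surely $\tilde A$ has the same row space as $SA$, and $a_i^\top z\neq0$ exactly for the rows outside it. For those rows $\hat\theta_i=\tilde\theta_i$. For any other row, rotational invariance of $G$ and the inverse Wishart law show that $\|a_i^\top X\|^2$ is distributed as $\|a_i^\top(SA)^\dagger\|^2Y$, where
\[
Y=\frac{m-\tilde k-1}{\chi^2_{m-\tilde k+1}}\cdot\frac{\chi^2_{r_2}}{r_2}.
\]
The two factors are independent, with mean one and variances $2/(m-\tilde k-3)$ and $2/r_2$. Hence $\E|Y-1|\leq\sqrt{2/(m-k-3)}+\sqrt{2/r_2}$. Now use $|\min\{1,qY\}-\min\{1,q\}|\leq\min\{1,q\}|Y-1|$, valid for $q\geq0$, together with Theorem \ref{thm:main}(a) and (b). Step 1 costs $\mathcal{O}({\tt nnz}(A)+mrd)$, so the complexity follows with $r=\mathcal{O}(d/\epsilon)$, $m=\mathcal{O}(d)$ and $r_2=\mathcal{O}(\epsilon^{-2})$.
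\end{proof}
\end{corollary}

When $S$ is sized as an OSE, the product with $G$ alone costs on the order of $d^4/\epsilon^2$ operations \cite{SG}.

\subsection{Numerically rank deficient matrices}
If $A$ has many small singular values, the effective dimension $k_\lambda$ can be far below the rank. The size of the sketch can then be reduced accordingly.

\begin{theorem}\label{thm:ridge}
Let $\lambda>0$ and $k_\lambda\geq1$. If $r\geq C(k_\lambda+\ln n)$, then
\[
\E\|\tilde\theta^\lambda-\theta^\lambda\|_1\leq Ck_\lambda\left(\frac{k_\lambda+\ln n}r+\frac1{\sqrt r}\right).
\]
\begin{proof}
We first show that $\E e^{k_i}\leq e^{2k_\lambda}$. Let $A'$ be $A$ with row $i$ set to zero. Put $H=A'^\top A'+\lambda I$, $k'=d-\lambda\tr H^{-1}\leq k_\lambda$ and $Y=\sqrt\lambda A'H^{-1}$. The squared singular values of $Y$ are $\lambda\sigma^2/(\sigma^2+\lambda)^2$, where $\sigma$ ranges over those of $A'$. Thus $\|Y\|^2\leq1/4$ and $\|Y\|_F^2\leq k'$. The concave function $k_i=d-\lambda\tr M_i^{-1}$ of $M_i$ lies below its tangent at $H$, that is,
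\[
k_i\leq k'+\|SY\|_F^2-\|Y\|_F^2 .
\]
Given $h$, we have $\|SY\|_F^2=s^\top Qs$, where $s$ is the vector of signs and $Q$ keeps the diagonal blocks of $YY^\top$ that correspond to the buckets. In particular $0\preceq Q\preceq I/4$ and $\tr Q=\|Y\|_F^2$. With $g$ Gaussian, the bound $\cosh x\leq e^{x^2/2}$ gives
\[
\E_se^{s^\top Qs}=\E_g\E_se^{\sqrt2g^\top Q^{1/2}s}\leq\E_ge^{g^\top Qg}=\det(I-2Q)^{-1/2}\leq e^{2\tr Q}.
\]
Hence $\E e^{k_i}\leq e^{k'+\|Y\|_F^2}\leq e^{2k_\lambda}$. By Markov's inequality, Lemma \ref{lem:master} applies with $\bar k=2k_\lambda+\ln(nr)$ and $\eta=1/(nr)$. The claim follows since $\ln r\leq\sqrt r$.
\end{proof}
\end{theorem}

This also covers the leverage scores of the best rank-$j$ approximation $A_j$ when the spectrum has a large gap. Indeed, expanding both vectors in the left singular vectors of $A$ gives $\|\theta^\lambda-\theta(A_j)\|_1\leq\lambda\|A_j^\dagger\|_F^2+\|A-A_j\|_F^2/\lambda$.

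\section{Least squares preconditioning}
Although $SA$ need not be a useful preconditioner, it identifies the rows of $A$ that form one.

\begin{theorem}\label{thm:sample}
For every $u\geq1$ there is a constant $C_u$ such that the following holds. Let $r\geq\max\{2k,100\}$, $\epsilon\in(0,1)$ and $\beta=C_u\epsilon^{-2}\ln(2k)$. Form $\hat A$ by keeping each row $a_i$ independently with probability $\pi_i=\min\{1,\beta\tilde\theta_i\}$ and scaling it by $\pi_i^{-1/2}$. Then $\hat A$ has $\mathcal{O}(\beta k)$ rows in expectation, and with probability at least $1-(2k)^{-u}$,
\[
(1-\epsilon)A^\top A\preceq\hat A^\top\hat A\preceq(1+\epsilon)A^\top A .
\]
\begin{proof}
The size follows from Theorem \ref{thm:main}(a). Let $w_i\in\R^k$ be the rows of a matrix whose columns are an orthonormal basis of ${\rm range}(A)$, so that $\|w_i\|^2=\theta_i$. Let $\xi_i$ indicate that row $i$ is kept, and put $E_i=(\xi_i/\pi_i-1)w_iw_i^\top$. We must show that $\|\sum_iE_i\|\leq\epsilon$.

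Rows with $\pi_i=1$ have $E_i=0$ and are omitted. For the others, Lemma \ref{lem:under} gives $\theta_i/\pi_i\leq\max\{1,Z_i\}/\beta$, where $Z_i=\|Sy_i\|^2$. Let $K=36(2u+2)^2$, and split the sum as $E'+E''$ according to whether $Z_i\leq K$ or $Z_i>K$.

Given $S$, the $E_i$ are independent and centered. The terms of $E'$ have norm at most $K/\beta$, and their expected squares sum to at most $(K/\beta)I_k$. By the matrix Bernstein inequality,
\[
\Prob[\|E'\|>\epsilon/2]\leq2k\exp\left(-\beta\epsilon^2/(10K)\right).
\]
By Lemma \ref{lem:vector} and the Cauchy--Schwarz inequality,
\[
\E\|E''\|_F^2\leq\frac1\beta\sum_i\theta_i\,\E[Z_i\mathbf 1_{Z_i>K}]\leq\frac{\sqrt2\,k\,r^{-u-1}}\beta .
\]
Thus $\Prob[\|E''\|>\epsilon/2]\leq3(2k)^{-u}/(\beta\epsilon^2)$. For large $C_u$, both probabilities are at most $(2k)^{-u}/2$.
\end{proof}
\end{theorem}

On this event, the compact SVD $\hat A=U\Sigma V^\top$ gives a preconditioner $N=V\Sigma^{-1}$ with $\kappa_2(AN)^2\leq(1+\epsilon)/(1-\epsilon)$. The matrix $\hat A$ also preserves the rank of $A$, and approximates the singular values of all its column submatrices. It can therefore replace the sketch with $\Theta(d^2)$ rows in the rank estimation and column selection algorithm of \cite{SG}, at the price of a second pass over $A$. The proof is unchanged if the $\tilde\theta_i$ are known only within a constant factor, so the row norms can be estimated with $\mathcal{O}(\log n)$ random columns as usual.

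\section{Lower bounds}\label{sec:lower}
In this section $S\in\R^{r\times n}$ is any random matrix whose law does not depend on $A$. An \emph{estimator} is any measurable, possibly randomized, rule that produces $\hat\theta_i$ from $i$, $a_i$, $S$ and $SA$. Its running time is unrestricted.

\begin{theorem}\label{thm:lower}
Let $d\geq2$ and $j=\lfloor d/2\rfloor$, and let $n$ be sufficiently large in terms of $d$ and $r$. Fix the law of $S$ and an estimator.
\begin{enumerate}
\item[(a)] Some $A\in\R^{n\times d}$ has $\E\|\hat\theta-\theta\|_1\geq d/(100\sqrt{r+1})$.
\item[(b)] If $S$ has at most one nonzero per column, some $A$ has $\E\|\hat\theta-\theta\|_1\geq j^2/(3(j+r+1))$.
\item[(c)] If $S$ has at most one nonzero per column, then for every $K\geq1$ some $A$ has
\[
\Prob\left[\theta_i/K\leq\hat\theta_i\leq K\theta_i\text{ for all }i\right]\leq11(j+r+1)/j^2 .
\]
\end{enumerate}
\begin{proof}
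It suffices to prove each bound on average over a random $A$.

(a) Take $d$ disjoint blocks of $b=\lfloor n/d\rfloor$ rows, and let $\delta=(r+1)^{-1/2}$. Column $l$ is supported on block $l$, where its elements are independent centered normal variables with variance $v_l$. The $v_l$ are independent and uniform on $\{1,1+\delta\}$. For $i$ in block $l$ we have $\theta_i=A_{i,l}^2/\|A_{:,l}\|^2$. Put $\theta_i'=A_{i,l}^2/(bv_l)$, and $\theta_i'=0$ outside the blocks. Then
\[
\E\|\theta-\theta'\|_1=d\,\E|1-\chi^2_b/b|\leq d\sqrt{2/b}.
\]

Fix $i$ in block $l$, and condition on $S$ and on the other columns. The estimator sees $(A_{i,l},SA_{:,l})$, a linear image of column $l$ of rank at most $r+1$. Let $P_0,P_1$ be its laws for $v_l=1$ and $v_l=1+\delta$. The relative entropy of $P_1$ with respect to $P_0$ is at most $\frac{r+1}2(\delta-\ln(1+\delta))\leq\frac14$. By Pinsker's inequality their total variation distance is below $0.36$.

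Since $P_0[|A_{i,l}|\geq1/2]>0.61$, the measure $\min\{P_0,P_1\}$ gives this event mass at least $1/4$. On it, the two candidate values of $\theta_i'$ differ by at least $\delta/(8b)$. The triangle inequality gives $\E|\hat\theta_i-\theta_i'|\geq\delta/(64b)$. The total error is thus at least $d(\delta/64-\sqrt{2/b})$, which proves (a) for large $n$.

(b) and (c). Choose $3j$ independent uniform indices $x_l,y_l,z_l\in[n]$, $l\in[j]$. If they are not distinct, which has probability at most $9j^2/n$, let $A=0$. Otherwise choose independent uniform bits $\beta_l$ and standard normal variables $g_{lm}$, and set
\[
a_{x_l}=e_l,\qquad a_{y_l}=\beta_lKe_l,\qquad a_{z_l}=e_{j+l}+\tau\sum_{m\leq j}g_{lm}e_m ,
\]
where $\tau$ is large. All other rows are zero. The column space is spanned by the orthogonal vectors $e_{z_l}$ and $e_{x_l}+\beta_lKe_{y_l}$, so $\theta_{x_l}=1/(1+\beta_lK^2)$.

Partition $[n]$ into $r+1$ classes according to the position of the nonzero in the corresponding column of $S$, with one class for the zero columns. Call $l$ \emph{hidden} if $y_l$ is in the class of some $z_m$, and let $N$ be the number of hidden indices. For hidden $l$ we have $Se_{y_l}=\omega Se_{z_m}$ for a scalar $\omega$, so $\beta_l$ enters $SA$ only through $g_{ml}+\beta_lK\omega/\tau$.

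Condition on $S$, on the indices and on the bits that are not hidden. As $\tau\to\infty$, the total variation distance between the laws of $SA$ for any two values of the hidden bits tends to zero. The rows $a_{x_l}$ are fixed, so the same holds for the joint laws of the estimates $\hat\theta_{x_l}$. In the limit, each hidden index therefore contributes an expected error of at least $K^2/(2(1+K^2))$. Moreover, an estimate of $\theta_{x_l}$ within a factor $K$ determines $\beta_l$, because $K/(1+K^2)<1/K$. The limiting probability of the event in (c) is thus at most $2^{-N}$.

It remains to estimate $N$, for fixed $S$ and independent indices. Let $f_0,\dots,f_r$ be the fractions of $[n]$ in the classes, and let $\rho$ be the total fraction in the classes that contain some $z_m$. Given the $z_m$, the variable $N$ is binomial with parameters $j$ and $\rho$. Class $t$ contains some $z_m$ with probability $\pi_t=1-(1-f_t)^j$. From $(1-f)^j\leq1/(1+jf)$ and the Cauchy--Schwarz inequality,
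\[
\E\rho=\sum_tf_t\pi_t\geq\sum_t\frac{jf_t^2}{1+jf_t}\geq\frac j{j+r+1}.
\]
These occupancy events are negatively correlated, so $\Var\rho\leq\sum_tf_t^2\pi_t(1-f_t)^j\leq\E\rho/j$. Consequently $\E N\geq j^2/(j+r+1)$ and $\Var N\leq2\E N$. By Chebyshev's inequality,
\[
\E2^{-N}\leq8/\E N+2^{-\E N/2}\leq10/\E N .
\]
Take $n$ large enough that coinciding indices are negligible, and then $\tau$ large, using dominated convergence. The bound on $\E N$ with $K=3$ gives (b), and the bound on $\E2^{-N}$ gives (c).
\end{proof}
\end{theorem}

For $r\geq\max\{2d,100\}$ and large $n$, Theorems \ref{thm:main} and \ref{thm:lower} show that the best worst-case error with one nonzero per column is $\Theta(d^2/r+d/\sqrt r)$.

\section{Related work}
Estimating leverage scores from a sketched pseudoinverse is due to Drineas et al.\ \cite{DMMW}. Sparse embeddings were brought to this problem in \cite{CW,MM,OSNAP}. The CountGauss transform was studied in \cite{KPW} and applied to leverage scores in \cite{SG}. All these leverage score guarantees require a subspace embedding. Palitta and Portaro \cite{PP} analyze estimates from the randomized range finder in terms of principal angles and the spectral gap.

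The sparsity needed for embeddings is now well understood. A preprint of Heidary \cite{Heidary} obtains $\mathcal{O}(k/\epsilon^2)$ rows with $\mathcal{O}(\log k/\epsilon)$ nonzeros per column, as conjectured in \cite{OSNAP}. One can also ask only for a lower bound on the singular values of the sketch \cite{CEMT}, which is what rules out overestimates. With $\mathcal{O}(k)$ rows even this fails at constant sparsity for broad classes of sketches \cite{HRT}, and Beretta et al.\ \cite{Beretta} place the threshold near $\sqrt{\log k}$ nonzeros per column. Fewer than $k^2$ rows suffice for a CountSketch to embed subspaces of small coherence \cite{BDN}. Compositions of several transforms produce embeddings in input-sparsity plus current matrix multiplication time \cite{CDDR}. We do not improve that running time; our results concern the size and sparsity of the sketch.

The closest argument to ours is that of Cohen et al.\ \cite{CLMMPS}. They show that a uniform sample of $r$ rows, which is not an embedding either, gives overestimates with expected sum at most $nd/r$. From their work we take the convention of assigning the value one to rows outside the row space of the sketch, and the idea of charging the estimates to the leverage scores of the sketch itself. In their setting each row of the sketch is a row of $A$, and exchangeability completes the proof. A row of a CountSketch mixes about $n/r$ rows of $A$, which is why we need the lemmas of Section \ref{sec:bucket}.

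Errors of order $k/r$ also appear in the study of inversion bias by Derezi\'nski et al.\ \cite{DLDM}, whose framework requires independent rows and excludes CountSketch. Ridge leverage scores can be computed by recursive sampling \cite{CMM}, whereas Theorem \ref{thm:ridge} uses a single oblivious sketch. The Bernstein step in Theorem \ref{thm:sample} is the standard analysis of leverage score sampling.

\section{Conclusions}
A CountSketch with $\mathcal{O}(k)$ rows suffices for leverage score sampling on every matrix of rank $k$, and $\Theta(k/\epsilon+1/\epsilon^2)$ rows are necessary and sufficient to estimate the scores with total error $\epsilon k$. The quadratic size that an embedding requires can thus be avoided for both tasks, although it remains necessary if every score must have bounded relative error.

The constant in (\ref{eq:main}) is large. At $r=10k$ our bounds control the sum of the estimates, but do not certify a small $\ell_1$ error, and it would be useful to find the sharp constant. Our proofs use fully independent hashing and exact arithmetic. Limited independence, and the choice of $\lambda$ in floating point, remain to be studied. Another question is how much of the term $k/r$ can be removed by a bias correction once two or more nonzeros per column are allowed.

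\end{document}
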